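# Which Topologies Make Graph Neural Network Bandits Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph neural network bandit, the learner maximizes an unknown reward over a finite set of graphs with $N$ nodes and $d$-dimensional node features. The known regret bound, $\tilde O(T^{1-1/(2d)})$, is the same for every edge set. We ask which topologies actually make the problem hard when the features are Gaussian, as in the benchmark with which the problem was introduced. The answer is those with many *near-twins*: pairs of nodes with almost the same neighborhood. Under a non-degeneracy condition, the frequency of near-twins determines the minimax regret exponent. We obtain matching upper and lower bounds, up to logarithmic factors and an additive $\sqrt T$, for Erdős–Rényi graphs of every size and density, for random geometric graphs, and for all bounded-degree graphs. Deleting one percent of the edges at random reduces the regret of any topology to $\tilde O(\sqrt T)$ once $N\ge T$. Finally, we show that the information gains of the graph network and of a fully-connected network move in opposite directions as the density grows, and we locate the density at which they meet.

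## 1 Introduction

Kassraie, Krause and Bogunovic [1] introduced bandit optimization over a domain of graphs, with a reward in the RKHS of the graph neural tangent kernel (GNTK). They bound the maximum information gain by $\tilde O(T^{(d-1)/d})$ and the regret by $\tilde O(T^{1-1/(2d)})$. These rates involve neither the number of nodes nor the edges.

Their experiments suggest that the edges matter. On Erdős–Rényi graphs with Gaussian features, the algorithm built on a graph neural network (GNN) slows down as the graphs get denser, while its fully-connected counterpart improves. A worst-case analysis over features cannot see this. If all nodes of a graph carry the same feature, then the GNN output does not depend on the edges.

We therefore keep the features Gaussian and ask how the minimax regret depends on the topology. Density turns out to be the wrong parameter. Take $d=10$, a small constant density, and a domain of $T$ graphs with $T$ nodes each. Up to logarithms, the regret is $T^{19/20}$ for unions of cliques, $T^{23/28}$ for two-dimensional geometric graphs, and at most $T^{1/2}$ for Erdős–Rényi graphs. The reason is that averaging over nodes cancels the high frequencies of the reward. At frequency $r$, only nodes whose normalized neighborhoods are within about $1/r$ of each other add up coherently.

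**Related Work.** The information gain bound of [1] extends that of Kassraie and Krause [2] for the neural tangent kernel (NTK). It uses the truncation method of Vakili et al. [3], which Janz et al. [4] have since sharpened. Wu and Amini [5] bound the regret of graph Thompson sampling in terms of an effective dimension. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable on any finite domain [6, 7], and Ma and Scarlett [8] recently proved a general lower bound of the same order. These results reduce our question to finding the information gain $\gamma_T$ of the domain at hand. To our knowledge, its dependence on the topology has not been determined.

Krishnagopal and Ruiz [9] prove that GNTKs converge along convergent graph sequences, and Adam-Day et al. [10] prove zero-one laws for GNNs on large random graphs. We need finer estimates, at frequencies that grow with $T$. The gain from averaging weakly dependent patches is known for convolutional kernels [11], and it corresponds to our bounded-degree case. The metric on neighborhoods is a normalized form of the one studied by Lovász and Szegedy [12]. Our non-degeneracy condition is a discrete version of Berman's local nondeterminism [13].

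**Main Contributions.** We compute the spectrum of the GNTK for every distribution of topologies (Proposition 3.1). We give two-sided information gain bounds in terms of near-twins (Theorem 4.1, Corollary 4.2). We then derive sharp rates for the standard graph families (Theorems 4.3–4.5), which improve on the known rate by polynomial factors (Table 1). Lastly, we prove an information gain version of the conjecture in [1] that the advantage of the GNN fades on dense graphs (Theorem 4.6).

## 2 Problem Statement

At each step $t\le T$, the learner selects $G_t$ from a known domain $\mathcal G$ and observes $f^*(G_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The regret is $R_T=\sum_{t\le T}\big(\max_{\mathcal G}f^*-f^*(G_t)\big)$.

**Graph Domain.** The domain consists of $M$ i.i.d. graphs on $N$ nodes. The *topology* (undirected edge set) of each graph is drawn from some law, possibly a point mass. Independently, the nodes receive i.i.d. features $h_j\sim\mathcal N(0,I_d)$, with $d\ge3$. Let $\mathcal N(j)$ be the neighborhood of $j$, including $j$ itself. Define
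$$u_j=\frac{\mathbf 1_{\mathcal N(j)}}{\sqrt{|\mathcal N(j)|}}\in\mathbb R^N,\qquad X_j=\sum_i u_j(i)\,h_i,\qquad \bar h_j=\frac{X_j}{\|X_j\|}.$$
The $\bar h_j$ are the aggregated features of [1].

**Reward Model.** Let $\kappa(\langle x,x'\rangle)$ be the NTK of a ReLU network of fixed depth, normalized so that $\kappa(1)=1$. The GNTK of [1] is
$$k_{\rm GNN}(G,G')=\frac1{N^2}\sum_{j,j'}\kappa\big(\langle \bar h_{G,j},\bar h_{G',j'}\rangle\big).$$
The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $\mathbb E R_T$ over rewards of RKHS norm at most $B$. It is a function of the realized domain.

**Notation.** Let $M,N,T\ge2$ and $\delta\in(0,1)$. Set
$$\alpha=\frac{d-1}{d},\qquad n=2\lceil C_0\log(MNT/\delta)\rceil .$$
Constants $c,C>0$ depend only on $d$, $B$, $\sigma$, the depth, and parameters declared fixed. The constant $C_0$ is chosen last, so $n$ may be assumed large. We write $a\lessapprox b$ for $a\le Cn^Cb$, and $a\approx b$ if this holds in both directions. A property of a single graph holds *typically* if its probability is at least $1-e^{-n/2}$.

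**From Information Gain to Regret.** With $\lambda=\sigma^2/B^2$, let
$$\gamma_T=\max_{G_1,\dots,G_T\in\mathcal G}\tfrac12\log\det\big(I+\lambda^{-1}[k_{\rm GNN}(G_s,G_t)]_{s,t}\big).$$
Batched elimination gives $R^*_T\lessapprox\sqrt{T(1+\gamma_T)}$ on every domain of size $M$ [7]. Conversely, put $\bar\gamma=2\gamma_T/(1+\log(1+T/\lambda))$. If $\bar\gamma\ge4$, then $R_T^*\ge\frac{\sigma}{16}\sqrt{T\bar\gamma}$ [8, Section 2.2]. Hence, on every domain,
$$\sqrt T+R_T^*\;\approx\;\sqrt{T(1+\gamma_T)}.\tag{1}$$
Each estimate of $\gamma_T$ below is thus also an estimate of the minimax regret. The algorithm that attains it does not need to know the law of the topology.

## 3 The GNTK on Random Domains

Let $m_\ell\asymp(1+\ell)^{d-2}$ be the dimension of the space of degree-$\ell$ spherical harmonics. Let $Y_\ell(x)\in\mathbb R^{m_\ell}$ list an orthonormal basis of this space at $x/\|x\|$, scaled so that $\|Y_\ell(x)\|=1$. Then
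$$k_{\rm GNN}(G,G')=\sum_{\ell\ge0}w_\ell\,\langle z_\ell(G),z_\ell(G')\rangle,\qquad z_\ell(G)=\frac1N\sum_jY_\ell(X_j),$$
where $w_\ell/m_\ell$ are the NTK eigenvalues. By Bietti and Bach [14, Section 3.2],
$$0\le w_\ell\le C(1+\ell)^{-2}\ \text{ for all }\ell,\qquad w_\ell\ge c\,\ell^{-2}\ \text{ for all large even }\ell.\tag{2}$$

**Near-Twin Nodes.** Draw a topology and two independent uniform nodes $J,K$. The *twin profile* is
$$\tau(r)=\mathbb P\big(\|u_J-u_K\|\le1/r\big),\qquad r>0.$$
It is non-increasing and left-continuous, it is at least $1/N$, and it equals $1$ for $r\le1/\sqrt2$. The next proposition shows that the topology acts as a filter on the NTK spectrum, and that near-twins let high frequencies through. For $\ell\ge1$, put
$$a_\ell(t)=\mathbb E\big(1-\chi^2_\ell/t^2\big)_+^{(\ell+d-2)/2},\qquad a_\ell(0)=0,\quad a_\ell(\infty)=1.$$

**Proposition 3.1.** *For every law of the topology, $\mathbb E\,z_\ell z_{\ell'}^\top=0$ for $\ell\ne\ell'$, and $\mathbb E\,z_\ell z_\ell^\top=\mu_\ell I/m_\ell$. Here $\mu_0=1$ and, for $\ell\ge1$ and an independent $Z\sim\mathcal N(0,I_d)$,*
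$$\mu_\ell=\mathbb E\,a_\ell\Big(\|Z\|\sqrt{\tfrac{\langle u_J,u_K\rangle}{1-\langle u_J,u_K\rangle}}\Big)^2 .$$
*So the GNTK has eigenvalues $\mu_\ell w_\ell/m_\ell$, with multiplicity $m_\ell$. Moreover, $\mu_\ell\ge c\,\tau(r)$ whenever $r\ge1$ and $\ell\le2r$.*

**Dispersion.** The information gain is a maximum over the domain, so we must control every graph in it. We use the following condition, which says that a neighborhood is far from the span of a few unrelated ones.

**Definition 3.2.** Let $0<\eta\le1$ and $\rho>0$. A topology is *$(\eta,\rho)$-dispersed* if its nodes split into at most two classes, where each class $V$ carries a reflexive symmetric relation such that:

1. each node of $V$ is related to at most $\rho N^2/|V|$ nodes;
2. if $S\subset V$, $|S|<n$, and $j\in V$ is related to no node of $S$, then $\operatorname{dist}(u_j,\operatorname{span}\{u_k:k\in S\})\ge\eta$.

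Relating all pairs shows that every topology is $(1,1)$-dispersed.

**Proposition 3.3.** *Fix an $(\eta,\rho)$-dispersed topology and $\ell\ge n^2/\eta$. With probability at least $1-Ce^{-n}$ over the features, $\|z_\ell\|^2\le30n^2\rho$.*

Both propositions are proved in Appendix A.

## 4 GNN Bandits on Random Domains

Each conclusion in this section holds with probability at least $1-\delta$ over the domain.

### 4.1 Information Gain

**Theorem 4.1 (Two-Sided Information Gain Bound).** *Suppose the topology is typically $(\eta,\rho)$-dispersed.*

*(a) We have $1+\gamma_T\lessapprox\min\{M,\ \eta^{-(d-1)}+(T\rho)^\alpha\}$.*

*(b) Fix $r>0$ with $r^d\le T\tau(r)$, and assume that $r\ge n^2/\eta$ or $\rho\ge1$. With $Q=\max\{1,\rho/\tau(r)\}$,*
$$1+\gamma_T\gtrapprox Q^{-2}\min\{M,r^{d-1}\}.$$

Call the law of the topology *regular* if, for some $1\le\Lambda\lessapprox1$ and every $r\ge1$, the topology is typically $\big(1/(\Lambda r),\Lambda\tau(r)\big)$-dispersed. Informally, near-twins then account for all short approximate linear dependencies among neighborhoods.

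**Corollary 4.2 (Twin Formula).** *Let $r_T=\max\{r:r^d\le T\tau(r)\}$ and $\Gamma_T=\min\{M,r_T^{d-1}\}$. For a regular law,*
$$e^{-C\sqrt{\log T\log n}}\;\Gamma_T\lessapprox1+\gamma_T\lessapprox\Gamma_T .$$
*In particular, $\sqrt T+R_T^*=T^{o(1)}\sqrt{T\Gamma_T}$ when $M$, $N$ and $1/\delta$ are at most polynomial in $T$.*

The proofs are in Appendix B. Some hypothesis such as regularity is needed. Let $N=T$ and $M=T^2$, and let the topology be complete with probability $1/T$ and empty otherwise. Then $r_T=O(1)$. But the domain contains about $T$ complete graphs, which force $\gamma_T\approx T^\alpha$ by Theorem 4.3.

### 4.2 Regret for Specific Topologies

For the following families we remove the $T^{o(1)}$ loss. The proofs are in Appendix C.

**Theorem 4.3 (Erdős–Rényi Graphs).** *For every $N$ and every edge probability $p\in[0,1]$, the law is regular and*
$$1+\gamma_T\approx\min\Big\{M,\ T^\alpha,\ (1-p)^{-\frac{d-1}2}+\big(T/N+Tp^{2N}\big)^\alpha\Big\}.$$

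For fixed $p<1$ and $M\ge T$, equation (1) gives
$$\sqrt T+R_T^*\approx\sqrt T+T^{1-\frac1{2d}}N^{-\frac{d-1}{2d}}.$$
On the benchmark of [1], larger graphs are therefore polynomially easier. The worst-case rate returns when $1-p\le\max\{T^{-2/d},1/N\}$.

**Theorem 4.4 (Geometric Graphs).** *Fix $\nu\ge2$. Place the nodes independently and uniformly on the torus $\mathbb R^\nu/\mathbb Z^\nu$, and join those within distance $\theta\le1/10$. Let $p\asymp\theta^\nu$ be the edge probability. The law is regular and*
$$1+\gamma_T\approx\min\Big\{M,\ 1+(Tp)^{\frac{d-1}{d+2\nu}}+(T/N)^\alpha\Big\}.$$

The latent dimension $\nu$ enters the exponent, although the learner never sees the positions. A higher dimension makes the problem easier, because near-twins become rarer.

**Theorem 4.5 (Bounded Degree and Edge Deletion).** *Start from an arbitrary law of the topology.*

*(a) If all degrees are at most $\Delta\lessapprox1$, then $1+\gamma_T\approx\min\{M,1+(T/N)^\alpha\}$.*

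*(b) With no assumption on the degrees, delete each edge independently with probability $q\in(0,1/2]$. The resulting domain satisfies*
$$\gamma_T\lessapprox q^{-\frac{d-1}2}+\big(T/(qN)\big)^\alpha.$$
*For fixed $q$, the two-sided estimate of (a) holds.*

| Topology | $1+\gamma_T$ | $\sqrt T+R^*_T$ when $N\ge T$ |
|---|---|---|
| Arbitrary (upper bound of [1]) | $T^\alpha$ | $T^{1-\frac1{2d}}$ |
| A fixed number of equal cliques | $T^\alpha$ | $T^{1-\frac1{2d}}$ |
| Geometric, fixed $p$ | $T^{\frac{d-1}{d+2\nu}}+(T/N)^\alpha$ | $T^{\frac12+\frac{d-1}{2(d+2\nu)}}$ |
| Erdős–Rényi, fixed $p<1$ | $1+(T/N)^\alpha$ | $\sqrt T$ |
| Bounded degree | $1+(T/N)^\alpha$ | $\sqrt T$ |
| Arbitrary, edges deleted at a fixed rate | $1+(T/N)^\alpha$ | $\sqrt T$ |

*Table 1: Rates for $M\ge T$. All rows after the first are two-sided up to logarithms. The clique row is Theorem 4.1 with $\eta=\rho=1$, since there $\tau\ge c$.*

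### 4.3 Effect of Graph Density

The structure-agnostic baseline of [1] applies the NTK to the concatenated features. We scale these to the unit sphere, so the kernel is $\kappa(\langle v(G),v(G')\rangle)$ with $v(G)=N^{-1/2}(\bar h_{G,j})_{j\le N}$. Let $\gamma^{\rm NN}_T$ be its maximum information gain on $\mathcal G$.

**Theorem 4.6 (NTK Information Gain).** *For Erdős–Rényi graphs with $p(1-p)(N-1)\ge n^3$,*
$$1+\gamma_T^{\rm NN}\approx\min\Big\{M,\ T,\ T^\alpha+M^{\frac1{d+1}}\big(T\sqrt{1-p}\big)^{\frac d{d+1}}\Big\}.$$

The proof is in Appendix D. For $M=T\le N$ and $p$ in this range, Theorems 4.3 and 4.6 give
$$1+\gamma_T\approx\min\big\{T^\alpha,(1-p)^{-\frac{d-1}2}\big\},\qquad 1+\gamma_T^{\rm NN}\approx T^\alpha+T(1-p)^{\frac d{2d+2}}.$$
As $p$ grows, the first quantity rises from $1$ to $T^\alpha$ and the second falls from $T$ to $T^\alpha$. They meet at $1-p=T^{-2(d+1)/d^2}$. These are the two opposite trends reported in [1, Figure 3].

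## 5 Conclusion

With Gaussian features and a regular law of topologies, the difficulty of a GNN bandit is set by how often two nodes have nearly the same neighborhood. Our results concern centered Gaussian features, one convolutional layer and the infinite-width kernel. The powers of the logarithms grow with $d$, so the results describe scaling and are not numerical predictions for short horizons. A combinatorial formula for irregular laws remains open, as does the case of discrete node labels.

---

# Supplementary Material

Each statement below about the whole domain fails with probability at most $e^{-n/4}$. A bounded number of them therefore hold together with probability at least $1-\delta$. We use the elementary inequality
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{3}$$

## A The Spectrum of the GNTK

The first lemma is a form of the classical harmonic expansion of the projected normal distribution.

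**Lemma A.1 (Gaussian smoothing).** *Let $\ell\ge1$, $s>0$ and $Z\sim\mathcal N(0,I_d)$. Then $\mathbb E\,Y_\ell(x+sZ)=a_\ell(\|x\|/s)\,Y_\ell(x)$, read as $0$ when $x=0$. Moreover, for $t>0$ and $0<\eta\le1$,*
$$a_\ell(t)\ge1-\frac{d\ell^2}{2t^2},\qquad \mathbb E\,a_\ell(\|Z\|/\eta)\le Ce^{-\ell\eta/4}.$$

**Proof.** By scaling, take $s=1$, and put $t=\|x\|$. Let $H$ be a homogeneous harmonic polynomial of degree $\ell$. Completing the square and using the mean value property gives
$$\mathbb E\big[H(x+Z)e^{-v\|x+Z\|^2}\big]=(1+2v)^{-\ell-d/2}e^{-vt^2/(1+2v)}H(x).$$
Now use $\|y\|^{-\ell}=\Gamma(\ell/2)^{-1}\int_0^\infty v^{\ell/2-1}e^{-v\|y\|^2}dv$ and substitute $w=vt^2/(1+2v)$. The factor multiplying $H(x/t)$ becomes
$$\frac1{\Gamma(\ell/2)}\int_0^{t^2/2}w^{\ell/2-1}e^{-w}\big(1-2w/t^2\big)^{(\ell+d-2)/2}dw=a_\ell(t).$$

The lower bound follows from Bernoulli's inequality and $\mathbb E\chi_\ell^2=\ell$. For the upper bound, note that $a_\ell$ is non-decreasing and
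$$a_\ell(t)\le\mathbb E\,e^{-\ell\chi_\ell^2/(2t^2)}=(1+\ell/t^2)^{-\ell/2}.$$
Hence $\mathbb E\,a_\ell(\|Z\|/\eta)\le\mathbb P(\|Z\|^2>\ell\eta)+(1+\eta)^{-\ell/2}\le(2^{d/2}+1)e^{-\ell\eta/4}$. ∎

**Proof of Proposition 3.1.** Applying one orthogonal map to all features preserves the law of the graph. Schur orthogonality then gives the stated form of $\mathbb E\,z_\ell z_{\ell'}^\top$, with
$$\mu_\ell=\mathbb E\|z_\ell\|^2=\mathbb E\langle Y_\ell(X_J),Y_\ell(X_K)\rangle.$$
Condition on $\beta=\langle u_J,u_K\rangle\in[0,1]$. The pair $(X_J,X_K)$ has the law of $(\sqrt\beta Z+\sqrt{1-\beta}Z_1,\ \sqrt\beta Z+\sqrt{1-\beta}Z_2)$, with independent standard Gaussians. Integrating out $Z_1$ and $Z_2$ by Lemma A.1 gives the formula for $\mu_\ell$.

If $\|u_J-u_K\|\le1/r\le1$, then $1-\beta\le1/(2r^2)$, so $\beta/(1-\beta)\ge r^2$. If also $\|Z\|^2\ge4d$ and $\ell\le2r$, then the value of $a_\ell$ is at least $1/2$. Thus $\mu_\ell\ge\frac14\mathbb P(\|Z\|^2\ge4d)\,\tau(r)$. ∎

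**Proof of Proposition 3.3.** Fix a class $V$, and let $m\le|V|$ be the largest number of nodes related to one of its nodes. Put $z_V=N^{-1}\sum_{j\in V}Y_\ell(X_j)$. Since $n$ is even,
$$\mathbb E\|z_V\|^n=N^{-n}\sum_{j_1,\dots,j_n\in V}\mathbb E\prod_{i=1}^{n/2}\big\langle Y_\ell(X_{j_{2i-1}}),Y_\ell(X_{j_{2i}})\big\rangle .$$
For each tuple, join two positions if their nodes are related.

*Tuples with an isolated position.* Let $j$ be the node at that position. Split $u_j$ into its projection on the span of the other $u_{j_i}$ and an orthogonal part of length $s\ge\eta$. Then $X_j=\sqrt{1-s^2}Z'+sZ$ with standard Gaussians $Z,Z'$, where $Z$ is independent of $Z'$ and the other $X_{j_i}$ jointly. The product is linear in $Y_\ell(X_j)$, with a coefficient of norm at most $1$. By Lemma A.1, its expectation is at most $\mathbb E\,a_\ell(\|Z'\|/\eta)\le Ce^{-n^2/4}$ in absolute value.

*Remaining tuples.* The graph on positions has a spanning forest with $b\le n/2$ trees. There are at most $n^n$ forests on $n$ positions. Each is compatible with at most $|V|^bm^{n-b}\le(|V|m)^{n/2}\le(\rho N^2)^{n/2}$ tuples, and each term is at most $1$.

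Reflexivity on the larger class gives $\rho\ge1/(2N)\ge e^{-n/2}$. Therefore
$$\mathbb E\|z_V\|^n\le n^n\rho^{n/2}+Ce^{-n^2/4}\le Cn^n\rho^{n/2}.$$
By Markov's inequality, $\|z_V\|\le en\sqrt\rho$ with probability at least $1-Ce^{-n}$. Adding the two classes concludes the proof, since $4e^2<30$. ∎

## B Information Gain Bounds

We use the standard truncation bound (cf. [3, 4]). Suppose the kernel's feature vectors on $\mathcal G$ have norm at most $1$ and lie within squared distance $\varepsilon$ of a $D$-dimensional subspace. Then
$$\gamma_T\le\tfrac D2\log(1+T/\lambda)+\tfrac{T\varepsilon}{2\lambda}.\tag{4}$$
Indeed, each Gram matrix is a sum $A_1+A_2$ of positive semidefinite matrices with $\operatorname{rank}A_1\le D$ and $\operatorname{tr}A_2\le T\varepsilon$. By concavity, adding $A_2/\lambda$ increases the log-determinant by at most $\operatorname{tr}A_2/\lambda$. In particular, $\gamma_T\lessapprox\min\{M,T\}$.

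**Proof of Theorem 4.1(a).** Let $r=\max\{1/\eta,(T\rho)^{1/d}\}$. By Proposition 3.3 and a union bound, $\|z_\ell(G)\|^2\le30n^2\rho$ for all $G\in\mathcal G$ and all $n^2r\le\ell\le T$. For $\ell>T$ we use $\|z_\ell\|\le1$. By (2),
$$\sum_{\ell\ge n^2r}w_\ell\|z_\ell(G)\|^2\le C\rho/r+C/T .$$
The degrees below $n^2r$ span at most $C(n^2r)^{d-1}$ dimensions. So (4) gives $1+\gamma_T\lessapprox r^{d-1}+T\rho/r\le2r^{d-1}$. ∎

**Proof of Theorem 4.1(b).** Write $\tau=\tau(r)$, $b=n^2Q$ and $k=\lfloor\min\{M/n,r^{d-1}\}\rfloor$. We may assume that $k\ge Cb^2$ for a large constant $C$, since otherwise the claim is trivial. In particular, $r$ is large.

**Step 1 (One frequency band).** Let $\xi(G)=\sqrt{r/\tau}\,\big(\sqrt{w_\ell}\,z_\ell(G)\big)_{r\le\ell\le2r}$. For these $\ell$,
$$\mathbb E\|z_\ell\|^4\le(30b\tau)^2+2e^{-n/2}\le C(b\tau)^2.$$
This follows from Proposition 3.3 and $\tau\ge1/N$, or from $\|z_\ell\|\le1$ if $\rho\ge1$. In particular, $\mu_\ell\le Cb\tau$. Let $\xi'$ be an independent copy of $\xi$. Proposition 3.1, the bounds (2) and Minkowski's inequality give
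$$\mathbb E\|\xi\|^2\ge c_1,\qquad\mathbb E\|\xi\|^4\le Cb^2,\qquad\mathbb E\langle\xi,\xi'\rangle^2=\frac{r^2}{\tau^2}\sum_{r\le\ell\le2r}\frac{w_\ell^2\mu_\ell^2}{m_\ell}\le\frac{Cb^2}{r^{d-1}},$$
for a constant $c_1>0$.

**Step 2 (Many large eigenvalues).** Let $A$ be the Gram matrix of $\xi$ on $k$ independent graphs. By Step 1, $\mathbb E\operatorname{tr}A\ge c_1k$, while $\operatorname{Var}(\operatorname{tr}A)$ and $\mathbb E\|A\|_F^2$ are at most $Cb^2k$. So, with probability at least $1/2$,
$$\operatorname{tr}A\ge c_1k/2\qquad\text{and}\qquad\|A\|_F^2\le Cb^2k.$$
The domain contains $n$ disjoint batches of $k$ graphs. With probability at least $1-2^{-n}$, one of them satisfies both bounds. If $s$ eigenvalues of its matrix $A$ exceed $c_1/4$, then these eigenvalues sum to at least $c_1k/4$ and at most $\sqrt s\,\|A\|_F$. Hence $s\ge ck/b^2$.

**Step 3 (The design).** Note that $k\le r^{d-1}\le T$. Query each graph of the batch $\lfloor T/k\rfloor$ times. Since $k_{\rm GNN}$ dominates the kernel $(\tau/r)\langle\xi(G),\xi(G')\rangle$, the resulting Gram matrix has $s$ eigenvalues of size at least
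$$\frac T{2k}\cdot\frac\tau r\cdot\frac{c_1}4\ge\frac{c_1T\tau}{8r^d}\ge\frac{c_1}8.$$
Further queries only increase the information gain. Thus $\gamma_T\ge cs\ge ck/b^2$. ∎

**Proof of Corollary 4.2.** At $r=2r_T\ge1$ we have $T\tau(r)<r^d$. Theorem 4.1(a), with the dispersion at this scale, gives the upper bound.

For the lower bound we may assume $r_T\ge1$, so that $\tau(r_T)\ge1/T$. Put $\Lambda'=\Lambda n^2$ and $a=\sqrt{\log T/\log\Lambda'}$. Then
$$E:=T^{1/a}=(\Lambda')^a\le e^{C\sqrt{\log T\log n}}.$$
Let $r$ maximize the upper semicontinuous function $r^a\tau(r)$ on $(0,r_T]$. Comparing with $r_T$ gives $r\ge r_T/E$, and comparing with $r/\Lambda'$ gives $\tau(r/\Lambda')\le E\tau(r)$. Also $r^d\le T\tau(r)$ by monotonicity.

If $r<\Lambda'$, then $r_T\le\Lambda'E$ and the claim is trivial. Otherwise, regularity at scale $r/\Lambda'$ gives dispersion with $\eta=n^2/r$ and $\rho\le\Lambda E\tau(r)$. Theorem 4.1(b) now applies with $Q\le\Lambda E$. ∎

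## C Proof of Theorems 4.3–4.5

### C.1 Helper Lemmas

**Lemma C.1 (Low degrees).** *On any class of nodes of degree at most $\Delta$, the relation "equal or adjacent" satisfies condition 2 of Definition 3.2 with $\eta=(\Delta+1)^{-1/2}$.*

**Proof.** If $j$ is unrelated to $S$, then $u_k(j)=0$ for all $k\in S$, whereas $u_j(j)\ge(\Delta+1)^{-1/2}$. ∎

The next lemma adapts the distance argument of Tao and Vu [16]. It uses Talagrand's inequality [15]: a convex $1$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/4}$.

**Lemma C.2 (High degrees).** *Take a graph with degrees $\Delta_j$, and keep each edge independently with probability $p=1-q$. With probability at least $1-e^{-n}$, the resulting topology satisfies*
$$\operatorname{dist}\big(u_j,\operatorname{span}\{\mathbf 1,u_k:k\in S\}\big)\ge\sqrt{q/12}$$
*for all $j$ with $pq\Delta_j\ge n^3$ and all $S\not\ni j$ with $|S|<n$.*

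**Proof.** Fix $j$ and $S$. Restrict all vectors to the set $W$ of original neighbors of $j$ outside $S\cup\{j\}$. On $W$, the vector $\mathbf 1_{\mathcal N(j)}$ has i.i.d. Bernoulli($p$) entries. It is independent of the restricted span, which has dimension at most $n$.

Condition on this span, and let $F$ be the distance to it. Then $\mathbb EF^2\ge pq(|W|-n)\ge pq\Delta_j/2$. Talagrand's inequality gives $\mathbb E(F-\operatorname{med}F)^2\le16$, so $\operatorname{med}F\ge\sqrt{pq\Delta_j/2}-4$. Applying it again, $F^2\ge pq\Delta_j/4$ except with probability $4e^{-cn^3}$. By Chernoff's bound, $|\mathcal N(j)|\le3p\Delta_j$ except with probability $e^{-cn^3}$. Dividing the two bounds proves the claim for $(j,S)$. There are at most $N^n\le e^{n^2}$ such pairs. ∎

### C.2 Proof of Theorem 4.3

Put $q=1-p$ and $\rho_*=1/N+p^{2N}$.

**Step 1 (Twin profile).** Call a node *universal* if it is adjacent to all others. Two given nodes are both universal with probability at least $p^{2N}$. Hence $\tau(r)\ge\rho_*/2$ for all $r$. With $u_0=\mathbf 1/\sqrt N$, we have
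$$\|u_j-u_0\|^2=2-2\sqrt{|\mathcal N(j)|/N}\le2\big(1-|\mathcal N(j)|/N\big).\tag{5}$$
So $\mathbb E\|u_J-u_K\|^2\le8q$, and $\tau(r)\ge1/2$ for $r\le1/(4\sqrt q)$.

**Step 2 (Dispersion).** We show that the topology is typically $(\eta,\rho)$-dispersed with $\eta\gtrapprox\sqrt q$ and $\rho\lessapprox\rho_*$.

If $N\le n^5$, take $\eta=\rho=1$. If $pq(N-1)\ge n^3$, apply Lemma C.2 to the complete graph, with equality as the relation. Otherwise, $N>n^5$ and $\min\{p,q\}\le4n^3/N$. If $p\le4n^3/N$, then all degrees are typically at most $\Delta=8n^3$, and Lemma C.1 applies.

It remains to treat $q\le4n^3/N$. With probability at least $1-e^{-n}$, each node has at most $\Delta$ non-neighbors. Let $V_1$ be the class of universal nodes, with all pairs related. Since $p^n\ge1/2$, any $n$ given nodes are universal with probability at most $p^{n(N-n)}\le(2p^N)^n$. Markov's inequality for the $n$-th factorial moment gives $|V_1|\le n+2eNp^N$ with probability at least $1-e^{-n}$. Then $|V_1|^2\lessapprox\rho_*N^2$.

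On the remaining nodes, relate two nodes if they share a non-neighbor. Each node is related to at most $\Delta^2$ nodes. Suppose $j$ is unrelated to $S$, and pick $a\notin\mathcal N(j)$. Then $a\in\mathcal N(k)$ for all $k\in S$. Since $n\Delta<N$, some node $b$ lies in $\mathcal N(k)$ for all $k\in S\cup\{j\}$. The vector $e_b-e_a$ is orthogonal to $u_k$ for $k\in S$, and $\langle e_b-e_a,u_j\rangle\ge N^{-1/2}$. So we can take $\eta=(2N)^{-1/2}\gtrapprox\sqrt q$.

**Step 3 (Putting everything together).** Regularity follows from Step 1, using $(1,1)$-dispersion for $r\le1/(4\sqrt q)$ and Step 2 for larger $r$. Theorem 4.1(a), applied with each of these two dispersions, gives the upper bound.

For the lower bound, apply Theorem 4.1(b) with $\eta=\rho=1$ and $r=\min\{1/(4\sqrt q),(T/2)^{1/d}\}$. This gives
$$1+\gamma_T\gtrapprox\min\{M,T^\alpha,q^{-(d-1)/2}\}.$$
Next, take $(\eta,\rho)$ from Step 2 and $r=(T\rho_*/2)^{1/d}$. If $r\ge n^2/\eta$, then $Q\lessapprox1$ and $1+\gamma_T\gtrapprox\min\{M,(T\rho_*)^\alpha\}$. If not, then $(T\rho_*)^\alpha\lessapprox q^{-(d-1)/2}$ and the first bound suffices. ∎

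### C.3 Proof of Theorem 4.4

Let $y_j$ be the position of node $j$, and let $B_j$ be the ball of radius $\theta$ around it. Fix $r\ge1$ and put $\bar\tau(r)=pr^{-2\nu}+1/N$.

**Step 1 (Twin profile).** We claim that $\tau(r)\ge c\bar\tau(r)$. Since $\tau\ge1/N$, we may assume that $Np$ exceeds a large constant. Let $c_2$ be a small constant. With probability at least $cpr^{-2\nu}$, we have $J\neq K$ and $\|y_J-y_K\|\le c_2\theta/r^2$. Given this event, $\mathbb E|\mathcal N(J)\triangle\mathcal N(K)|\le Cc_2Np/r^2$, and $|\mathcal N(J)|\ge Np/2$ with probability at least $3/4$. By (3) and Markov's inequality,
$$\|u_J-u_K\|^2\le4\,|\mathcal N(J)\triangle\mathcal N(K)|\,/\,|\mathcal N(J)|\le r^{-2}$$
with conditional probability at least $1/2$.

**Step 2 (Dispersion).** Let $\epsilon=\max\{\theta/r^2,(n^{\nu+6}/N)^{1/\nu}\}$, and relate nodes within distance $2\epsilon$. By Chernoff's bound, condition 1 holds with $\rho=C\epsilon^\nu\lessapprox\bar\tau(r)$, with probability at least $1-e^{-n}$. We show that condition 2 holds with $\eta\gtrapprox1/r$. If $\epsilon\ge\theta$, then unrelated nodes have disjoint neighborhoods and $\eta=1$. So assume $\epsilon<\theta$.

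Fix $j$ and $S$, and condition on their positions, with $j$ unrelated to $S$. Put $t=c_3\epsilon/n^2$ for a small constant $c_3$. For a unit vector $\omega$, consider the segment $\{y_j+x\omega:|x-\theta|\le t\}$. Only balls contained within distance $4\theta<1/2$ of $y_j$ can meet it, so we may use Euclidean coordinates.

Suppose the segment meets $\partial B_k$ for some $k\in S$, and let $v=y_j-y_k$. Then $\big|\|v+\theta\omega\|-\theta\big|\le t$, which implies
$$\big|\,\|v\|^2+2\theta\langle v,\omega\rangle\big|\le3\theta t.$$
This confines $\langle v/\|v\|,\omega\rangle$ to an interval of length at most $3t/\epsilon$. As $\nu\ge2$, this occurs for at most a $C\sqrt{t/\epsilon}\le1/(2n)$ fraction of directions. So for at least half of the directions, the segment meets no $\partial B_k$ with $k\in S$.

Group the points near $y_j$ into cells according to which of the balls $B_k$, $k\in S$, contain them. Balls lift to half-spaces in $\mathbb R^{\nu+1}$, so there are at most $Cn^{\nu+1}$ cells. Some cell $\mathcal C$ therefore contains the segments of a $cn^{-\nu-1}$ fraction of directions. Both $\mathcal C\cap B_j$ and $\mathcal C\setminus B_j$ then have volume at least
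$$v_0=cn^{-\nu-3}\epsilon\,\theta^{\nu-1}\ge cn^3/N.$$
Except with probability $2e^{-cn^3}$, each of these two sets contains at least $Nv_0/4$ of the remaining nodes.

Every vector in $\operatorname{span}\{u_k:k\in S\}$ is constant on the nodes in $\mathcal C$. Its squared distance from $\mathbf 1_{\mathcal N(j)}$ is thus at least $Nv_0/8$. Also $|\mathcal N(j)|\le CN\theta^\nu$, except with probability $e^{-cn^3}$. A union bound over the at most $e^{n^2}$ pairs $(j,S)$ gives $\eta^2\gtrapprox\epsilon/\theta\ge r^{-2}$.

**Step 3 (Putting everything together).** Steps 1 and 2 prove regularity. Let $r_*=\max\{1,(Tp)^{1/(d+2\nu)},(T/N)^{1/d}\}$. Then $T\bar\tau(r_*)\le2r_*^d$, and Theorem 4.1(a) gives the upper bound.

For the lower bound, choose $1\le\Lambda\lessapprox1$ so that Step 2 gives $\eta\ge1/(\Lambda r)$ at every scale $r\ge1$. Now take $r=cr_*$ with $c$ small. If $r<\Lambda n^2$, the claim is trivial. Otherwise, $r^d\le T\tau(r)$ by Step 1. Step 2 at scale $r/(\Lambda n^2)$ gives $\eta\ge n^2/r$ and $\rho\lessapprox\bar\tau(r)$. So Theorem 4.1(b) applies with $Q\lessapprox1$. ∎

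### C.4 Proof of Theorem 4.5

In (a), Lemma C.1 gives dispersion with $\eta\gtrapprox1$ and $\rho\lessapprox1/N$.

In (b), condition on the topology before deletion. On the nodes of original degree at least $2n^3/q$, use equality and Lemma C.2. On the other nodes, use Lemma C.1. This gives typical dispersion with $\eta\gtrapprox\sqrt q$ and $\rho\lessapprox1/(qN)$.

Both upper bounds now follow from Theorem 4.1(a). For the lower bounds, take $r=(T/N)^{1/d}$ and recall that $\tau\ge1/N$. Either $r<n^2/\eta\lessapprox1$ and the claim is trivial, or Theorem 4.1(b) applies with $Q\lessapprox1$. ∎

## D Proof of Theorem 4.6

The NTK $\kappa$ is a positive multiple of $\Theta_L$ for some $L\ge2$, where [14]
$$\Theta_1(t)=g_1(t)=t,\qquad g_l=\kappa_1(g_{l-1}),\qquad\Theta_l=\Theta_{l-1}\,\kappa_0(g_{l-1})+g_l.$$
Here $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0$. All these functions have non-negative Taylor coefficients. So $\kappa(t)=\sum_sb_st^s$ dominates $c\,t\arcsin t$ coefficientwise. Also $t\le g_l(t)\le1$. These two facts give
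$$\sum_{s\ge s_0}b_s\ge cs_0^{-1/2}\quad(s_0\ge1),\qquad 1-\kappa(\langle v,v'\rangle)\le C\|v-v'\|\tag{6}$$
for unit vectors $v,v'$.

**Lemma D.1 (Separation).** *Let $1\le k\le T$ and $0<\epsilon\le1$. Suppose the domain contains $nk$ i.i.d. graphs whose law satisfies $\mathbb P(\|v(G)-v'\|<\epsilon)\le1/(8k)$ for every fixed $v'$. Then $\gamma_T^{\rm NN}\gtrapprox\min\{k,T\epsilon\}$ with probability at least $1-4^{-n}$.*

**Proof.** Call a pair bad if $\|v(G)\pm v(G')\|<\epsilon$ for some sign. A batch of $k$ graphs has at most $k/8$ bad pairs in expectation. So, with the stated probability, one of $n$ batches has at most $k/2$ bad pairs. Deleting one graph from each bad pair leaves $k'\ge k/2$ graphs whose inner products are at most $1-\epsilon^2/2$ in absolute value.

All entrywise powers of their inner product matrix are positive semidefinite. For $s\ge2\log(2k)/\epsilon^2$, the $s$-th power is at least $I/2$ by diagonal dominance. By (6), the kernel matrix is at least $c\epsilon n^{-1/2}I$. Querying each graph $\lfloor T/k\rfloor$ times gives
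$$\gamma_T^{\rm NN}\ge\tfrac{k'}2\log\big(1+cT\epsilon/(k\sqrt n)\big)\gtrapprox\min\{k,T\epsilon\}.\qquad∎$$

**Proof of Theorem 4.6.** Put
$$q=1-p,\qquad X_0=N^{-1/2}\sum_ih_i,\qquad\zeta=(T\sqrt q/M)^{1/(d+1)},\qquad K_*=M\zeta^d=T\sqrt q/\zeta.$$
We must show that $1+\gamma_T^{\rm NN}\approx\min\{M,T,T^\alpha+K_*\}$. By (5) and Chernoff's bound, typically $\|u_j-u_0\|^2\le4q$ for all $j$.

**Step 1 (Upper bound).** By Gaussian tail bounds and a union bound, $\|X_j-X_0\|\le C\sqrt{nq}$ for all nodes of all graphs. By (3), $v(G)$ is then within $C\sqrt{nq}/\|X_0\|$ of the diagonal point $N^{-1/2}(x,\dots,x)$ with $x=X_0/\|X_0\|$. By Chernoff's bound, at most $C(M\zeta^d+n)$ graphs have $\|X_0\|\le\zeta$.

Apply (4) to the span of the kernel features of these graphs and of the diagonal points over a $T^{-1/d}$-net of $\mathbb S^{d-1}$. Its dimension is $\lessapprox K_*+T^\alpha$. By (6), we can take $\varepsilon=C(\sqrt{nq}/\zeta+T^{-1/d})$. Hence $\gamma^{\rm NN}_T\lessapprox K_*+T^\alpha$. The bound $\gamma_T^{\rm NN}\lessapprox\min\{M,T\}$ always holds.

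**Step 2 (The term $T^\alpha$).** Write $v'=N^{-1/2}(x'_j)_{j\le N}$. If $\|v(G)-v'\|<\epsilon$, then at least half of the nodes satisfy $\|\bar h_j-x_j'\|<\sqrt2\epsilon$. Each $\bar h_j$ is uniform on the sphere, so by Markov's inequality this has probability at most $C\epsilon^{d-1}$. Apply Lemma D.1 with $\epsilon=T^{-1/d}$ and $k=\lfloor c\min\{M/n,T^\alpha\}\rfloor$. It gives $1+\gamma_T^{\rm NN}\gtrapprox\min\{M,T^\alpha\}$, which is also trivially true if $k=0$.

**Step 3 (The term $K_*$).** Let $\bar\zeta=\min\{1,\max\{\zeta,\sqrt q\}\}$. Checking the three cases for $\bar\zeta$ shows that
$$\min\{M\bar\zeta^d,\ T\sqrt q/\bar\zeta\}\ge\min\{M,T,K_*\}.\tag{7}$$
We may assume $M\bar\zeta^d\ge n^2$, since otherwise the right side is $\lessapprox1$. Then at least $cM\bar\zeta^d$ graphs have $\|X_0\|\le\bar\zeta$. Given their indices, these graphs are i.i.d. from the conditional law. We bound the small-ball probability of this law at $\epsilon=c_4\sqrt q/(\bar\zeta\sqrt n)$, for a small constant $c_4$.

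The topology is independent of $X_0$. Condition on $X_0$, and on a topology that satisfies $\|u_j-u_0\|^2\le4q$ for all $j$ and the conclusion of Lemma C.2. Each $X_j$ equals $\langle u_j,u_0\rangle X_0$ plus a centered Gaussian of covariance at most $4qI$. So, with probability at least $1-e^{-n}$, all nodes satisfy $\|X_j\|\le C\bar\zeta\sqrt n$.

Choose unit vectors $\omega_j\perp x'_j$. On the event above, $\|v(G)-v'\|<\epsilon$ forces
$$|\langle X_j,\omega_j\rangle|\le Cc_4\sqrt q\tag{8}$$
for at least $N/2$ nodes. Take any $n$ distinct nodes and reveal their vectors $X_j$ in order. By Lemma C.2, each $\langle X_j,\omega_j\rangle$ is conditionally Gaussian with variance at least $q/12$. For $c_4$ small, all $n$ nodes therefore satisfy (8) with probability at most $20^{-n}$. By Markov's inequality for the $n$-th factorial moment, $N/2$ nodes satisfy (8) with probability at most $N^n20^{-n}/(N/4)^n=5^{-n}$.

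Including the excluded events, the small-ball probability is at most $Ce^{-n/2}\le1/(8T)$. Lemma D.1 with $k=\lfloor\min\{T,cM\bar\zeta^d/n\}\rfloor$, together with (7), gives $1+\gamma_T^{\rm NN}\gtrapprox\min\{M,T,K_*\}$. Combining this with Step 2 concludes the proof. ∎
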